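\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage[square]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ab}{\trianglelefteq}
\newcommand{\Fk}{\operatorname{Fk}}
\newcommand{\rk}{\operatorname{rk}}
\title{When Obstructions Are Small: A Helly Dichotomy for Abduction and Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When no single explanation fits all contexts behind an observation, certifying this may take exponentially many contexts. We determine which constraint languages make a few contexts enough. Explanations assign values from a domain of size $d\ge2$ to $n$ slots. Each context restricts them by constraints from a language $\Gamma$, using any number of auxiliary variables. If $\Gamma$ has a cyclic polymorphism, every minimal obstruction has at most $3(d-1)n+1$ contexts, and some such languages reach $dn$. If $\Gamma$ contains all constants and has no cyclic polymorphism, minimal obstructions of size $2^n$ occur. The dividing line is that of the Bulatov--Zhuk dichotomy. The upper bound is a Helly theorem for relations of arbitrary arity. It implies that, on the tractable side, every minimally unsatisfiable constraint system has linearly many constraints in its number of variables. For fixed finite $\Gamma$ with constants, we also classify Horn abduction with circuit-defined contexts and a supplied $\Gamma$-description of the explanations. The same line separates coNP-complete from $\Pi_3^P$-complete sufficiency, and $\Sigma_2^P$-complete from $\Sigma_4^P$-complete observation selection.
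\end{abstract}

\section{Introduction}

A reasoner that sees only part of its context must commit to an explanation that works in every context it cannot rule out. \citet{yang} showed that this requirement is governed by minimal \emph{obstructions}, which are minimal sets of contexts without a common explanation. Their size is unbounded in Horn abduction, but it is at most the largest domain size when an explanation consists of independent choices. Explanatory choices usually interact, and that bound then no longer applies.

Consider an explanation made of $n$ Boolean choices. If each context forbids one combination, an obstruction needs all $2^n$ contexts. If each context imposes parity equations, linear algebra reduces every obstruction to $n+1$ contexts. If each imposes two-literal clauses, the structure of implication graphs reduces it to $2n$. The last two arguments have little in common. Over larger domains, equations and implications can be nested inside one another, and neither argument applies.

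We ask which kinds of interaction keep obstructions small, and we answer the question for every finite-domain constraint language with constants. Call an operation $f$ of arity at least two \emph{cyclic} if rotating its arguments does not change its value. Our main result (Theorem~\ref{thm:helly}) concerns subsets of $L^n$, where $|L|=d$, that are closed under a common cyclic operation:
\begin{center}
\emph{if every $3(d-1)n+1$ of them have a common point, then all of them do.}
\end{center}
The bound does not depend on the operation or on how the sets are defined. As a function of $d$ and $n$, it is optimal within a factor of three. A language with constants that is preserved by no cyclic operation has minimal obstructions of size $2^n$. For languages with constants, growth is therefore either linear or exponential (Theorem~\ref{thm:rank}).

Cyclic operations also mark the tractable side of the constraint satisfaction dichotomy, so the result reaches beyond abduction. On that side, every minimally unsatisfiable instance is sparse: any $k$ of its variables carry at most $3(d-1)k+1$ constraints, whatever their arity. This extends familiar facts about Horn clauses, 2-CNF formulas, and linear equations to the whole tractable side.

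The proof has an algebraic part and a geometric part. The first shows that subrelations of one relation have a common point if they satisfy a weak form of local consistency and share its fork equivalences. The second shows that any failure of these conditions identifies a few relations whose intersection lowers a potential by at least their number. The potential starts at $3(d-1)n$.

With circuit-defined contexts, Yang proved that checking an observation scheme is $\Pi_3^P$-complete and that selecting one is $\Sigma_4^P$-complete. Suppose the explanations come with a description over a fixed finite language with constants. A cyclic polymorphism makes these problems coNP-complete and $\Sigma_2^P$-complete. Without one, they keep their full complexity (Theorem~\ref{thm:complexity}).

\section{Background and Related Work}

The abductive model, obstruction rank, and the unrestricted complexity results are due to \citet{yang}. His rectangular families correspond to unary constraints in our setting. \citet{creignou} and \citet{nordh} classify abduction by the constraint language of the knowledge base. Our language instead describes the valid explanations in each context, and we study their intersections across contexts.

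For a finite language over a finite domain, constraint satisfaction is polynomial if the language has a cyclic polymorphism, and NP-complete otherwise \citep{bjk,bk12,bulatov,zhuk20}. Recent work seeks uniform algorithms for the tractable side \citep{bhz}. Our Helly theorem uses none of these algorithms. They enter only in Section~\ref{sec:complexity}.

Linear bounds are known in special cases. A minimally unsatisfiable formula on $n$ variables has $n+1$ clauses if it is Horn \citep{davydov}, and at most $2n$ if it is a 2-CNF \citep{abbasizanjani}. For Mal'tsev constraints, a linear bound follows from the fork signatures of \citet{bd}. The few subpowers theory \citep{idziak} gives polynomial bounds whose exponent depends on the language. These last two arguments preserve the entire solution set, as does work on non-redundancy and sparsification \citep{bessiere,bg}. That stronger requirement already costs quadratically many constraints for 2-CNF, and exponentially many for Horn clauses of unbounded length. The Helly-type property of near-unanimity operations \citep{bp} bounds the arity of the projections that determine a relation, which is a different parameter. We know of no earlier linear bound covering all languages with a cyclic polymorphism.

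Our algebraic tools come from absorption theory \citep{bk12,bk14}, Zhuk's centers \citep{zhuk20}, and minimal Taylor algebras \citep{minimal}. Lemmas~\ref{lem:center} and~\ref{lem:connect} are known in substance. The reduction chains of Lemma~\ref{lem:chains} are a simple variant of the stable subalgebras of \citet{brady} and the chains of \citet{zhuk24}, whose notation we borrow. The consistency notion and the use of tree patterns are due to \citet{kozik}. Deriving consistency from a probability measure follows an idea of \citet{bk16}. Lemma~\ref{lem:convex} is a dimension refinement of Helly's theorem in the style of \citet{katchalski}. We prove all of these in the forms needed. The new steps are the intersection criterion of Theorem~\ref{thm:criterion}, which uses forks without any Mal'tsev or few subpowers assumption, and the potential argument built on it.

\section{Constraint-Described Horn Abduction}

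\subsection{Contexts and obstructions}

We recall the model of \citet{yang}. An instance $\mathcal P$ has Boolean source variables $X$, contexts $C\subseteq\{0,1\}^X$, hypotheses $H$, a Horn theory with integrity constraints, and a manifestation. The family $\mathcal E_c\subseteq2^H$ consists of the hypothesis sets that, together with the facts of context $c$, derive the manifestation and violate no constraint. A scheme $O\subseteq X$ splits $C$ into \emph{cells} of contexts that agree on $O$. It is \emph{sufficient} if the contexts of each cell share an explanation.

An \emph{obstruction} is a nonempty set of contexts whose families have empty intersection. The \emph{obstruction rank} is the largest size of an inclusion-minimal obstruction, or $0$ if there is none. A scheme is thus insufficient exactly when one of its cells contains a minimal obstruction.

We use Yang's circuit realization \citep[Lemma~3]{yang}. From a Boolean circuit $V(X,Y)$, it builds in polynomial time an acyclic Horn theory whose explanations at $c$ are the assignments $s$ with $V(c,s)=1$, under a fixed injective encoding.

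\subsection{Slots, constraints, and polymorphisms}

Let $L$ be a finite set of size $d\ge2$. A \emph{language} $\Gamma$ is a set of relations on $L$. It \emph{has constants} if it contains $\{a\}$ for every $a\in L$.

\begin{definition}[Constraint description]
A $\Gamma$-description with $n\ge1$ slots has slot variables $y=(y_1,\ldots,y_n)$, auxiliary variables $z$, and finitely many guarded constraints $(\gamma_j,\rho_j)$. Each guard $\gamma_j$ is a circuit over $X$. Each $\rho_j$ applies equality or a relation of $\Gamma$ to some of the variables. Put
\begin{equation}
R_c=\Bigl\{y\in L^n:\ \exists z\bigwedge_{j:\,\gamma_j(c)=1}\rho_j(y,z)\Bigr\}.
\end{equation}
The description describes $\mathcal P$ if some injection $\iota:L^n\to2^H$ satisfies $\mathcal E_c=\iota(R_c)$ for all $c\in C$. Let $\rk_\Gamma(n)$ be the largest obstruction rank of an instance so described.
\end{definition}

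Slot values must be common to a cell, whereas auxiliary values may vary with the context. Every description describes some acyclic Horn instance, obtained by realizing a circuit that tests $y\in R_c$. Since $\iota$ is injective, obstructions can be read from the sets $R_c$.

A relation is \emph{closed} under $f:L^k\to L$ if applying $f$ coordinatewise to any $k$ of its tuples gives one of its tuples. A \emph{polymorphism} of $\Gamma$ is an operation under which all its relations are closed. A relation is \emph{pp-definable} from $\Gamma$ if it can be defined using $\Gamma$, equality, conjunction, and existential quantification. A nonempty relation is pp-definable exactly when it is closed under all polymorphisms \citep{geiger}. In particular, each $R_c$ is closed under them. Conversely, guards that recognize single contexts turn any finite family of pp-definable $n$-ary relations into a description.

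An operation $f$ of arity $k\ge2$ is \emph{cyclic} if $f(a_1,\ldots,a_k)=f(a_2,\ldots,a_k,a_1)$ for all arguments. It is \emph{idempotent} if $f(a,\ldots,a)=a$ for all $a$. Boolean conjunction, ternary majority, and ternary parity have both properties. They preserve Horn clauses, two-literal clauses, and parity equations, respectively.

\section{Consistency, Forks, and Common Explanations}

\subsection{Absorption and reduction chains}

Throughout this section, fix an idempotent cyclic operation $f$ on $L$. We first state the published facts that we use.

A subalgebra $S$ of an algebra $E$ is \emph{$k$-absorbing} if some $k$-ary term operation returns a value in $S$ whenever at most one argument lies outside $S$. A subalgebra $F\le E\times Q$ is \emph{subdirect} if it projects onto both factors. Its \emph{center} is $\{e\in E:\{e\}\times Q\subseteq F\}$. Subalgebras are always nonempty.

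\begin{itemize}
\item[(F1)] A finite idempotent algebra with a cyclic term operation is called \emph{Taylor}. It has cyclic term operations of every prime arity larger than its size \citep{bk12}.
\item[(F2)] A Taylor algebra is \emph{minimal} if no proper subclone of its term operations is Taylor. Every Taylor algebra has a minimal Taylor reduct. Subalgebras, finite powers, and quotients of minimal Taylor algebras are minimal Taylor \citep[Propositions~5.2 and~5.4]{minimal}.
\item[(F3)] Let $S$ be a subalgebra of a minimal Taylor algebra $E$. Suppose that $S$ is $3$-absorbing, or that $S$ is the center of a subdirect $F\le E\times Q$ where $Q$ has no proper $2$-absorbing subalgebra. Then $(S\times E)\cup(E\times S)$ is a subalgebra of $E^2$ \citep[Theorem~5.10]{minimal}.
\end{itemize}

Let $\mathbf L$ be a minimal Taylor reduct of $(L;f)$. Every nonempty $f$-closed relation is a subalgebra of a power of $\mathbf L$. For the rest of this section, \emph{algebra} means a homomorphic image of a subalgebra of a finite power of $\mathbf L$. These algebras are idempotent and minimal Taylor. By idempotence, nonempty relations defined from subalgebras by conjunction, existential quantification, and constants are subalgebras. This covers nonempty centers and fibers of homomorphisms.

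Choose a cyclic term $\sigma$ of $\mathbf L$ of odd arity $2\ell+1$, and put
\begin{equation}
t(a,b,c)=\sigma(\underbrace{a,\ldots,a}_{\ell},\underbrace{b,\ldots,b}_{\ell},c).
\end{equation}
Write $S\ab E$, and say that $S$ \emph{absorbs} $E$, if $S$ is a subalgebra of $E$ that is $3$-absorbing by this particular term $t$. An algebra is \emph{absorption-free} if no proper subalgebra absorbs it. It is \emph{basic} if it is also simple and has at least two elements.

The following properties are immediate. Absorption passes to images and preimages under surjective homomorphisms. A nonempty intersection of absorbing subalgebras is absorbing. If $S\ab E$ meets a subalgebra $M\le E$, then $S\cap M\ab M$. The quotient of an absorption-free algebra by a maximal proper congruence is basic. Finally,
\begin{equation}
\text{pairwise intersecting absorbing subalgebras of $E$ have a common element.}
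\label{eq:pairwise}
\end{equation}
To see this for $S_1,\ldots,S_k$ with $k\ge3$, choose inductively $e_j\in\bigcap_{i\ne j}S_i$ for $j=1,2,3$, and take $t(e_1,e_2,e_3)$.

\begin{lemma}[Centers and basic algebras]\label{lem:center}
Let $F\le E\times Q$ be subdirect.
\begin{itemize}
\item[(a)] If $Q$ is absorption-free, the center of $F$ is empty or absorbs $E$.
\item[(b)] If $E$ is absorption-free and $Q$ is basic, then $F=E\times Q$ or $F$ is the graph of a surjective homomorphism $E\to Q$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $(S\times E)\cup(E\times S)$ is a subalgebra and that at most one of $a,b,c$ lies outside $S$. In the argument list of $\sigma$ that defines $t(a,b,c)$, the entries outside $S$ lie in an interval of length at most $\ell$. Rotation by $\ell$ moves this interval off itself. Pair the list with its rotation and apply $\sigma$. The result is $(t(a,b,c),t(a,b,c))$, so $t(a,b,c)\in S$. Hence every subalgebra covered by (F3) is absorbing in our sense. A $2$-absorbing subalgebra is $3$-absorbing, so $Q$ has no proper one. A nonempty center of $F$ is therefore covered by (F3).

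(b) First assume that any two elements of $Q$ have a common $F$-neighbor. Suppose that any $k\ge2$ elements have one, and fix $\alpha_1,\ldots,\alpha_{k-1}\in Q$. The pairs $(\beta,\beta')$ for which $\alpha_1,\ldots,\alpha_{k-1},\beta,\beta'$ have a common neighbor form a reflexive subalgebra of $Q^2$. Its center contains $\alpha_1$, so it equals $Q$ by (a). Thus any $k+1$ elements have a common neighbor. By induction, $F$ has a nonempty center, and (a) gives $F=E\times Q$.

In general, let $\tau\le Q^2$ relate the elements that have a common neighbor. It is reflexive and symmetric, and its transitive closure is a congruence. If this congruence is equality, $F$ is a graph. Otherwise simplicity gives $\tau^{j}=Q^2$ for some power of two $j$, where powers denote relational composition. The previous paragraph, applied to $\tau^i\le Q\times Q$, shows that $\tau^{2i}=Q^2$ implies $\tau^i=Q^2$. Hence $\tau=Q^2$, and that paragraph applies to $F$.
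\end{proof}

\begin{lemma}[Absorption preserves connections]\label{lem:connect}
Let $\tau'\ab\tau\le E^2$ and $(a,a),(b,b)\in\tau'$. If $\tau$ has a path from $a$ to $b$, so does $\tau'$.
\end{lemma}

\begin{proof}
Let $c$ run along the path. Then $t(a,a,c)$, $t(a,c,b)$, and $t(c,b,b)$ trace three paths in $\tau'$. Their concatenation leads from $a$ to $b$.
\end{proof}

\begin{definition}[Reduction chain]
A reduction of an algebra $P$ is an absorbing subalgebra of $P$, or a fiber of a homomorphism from $P$ onto a basic algebra. Write $M\lll P$ if $M$ is reached from $P$ by finitely many reductions.
\end{definition}

\begin{lemma}[Calculus of chains]\label{lem:chains}
Let $M\lll P$.
\begin{itemize}
\item[(a)] If $\psi:P'\to P$ is a surjective homomorphism, then $\psi^{-1}(M)\lll P'$.
\item[(b)] If $\psi$ is a homomorphism from $P$ onto a basic algebra $Q$, then $\psi(M)$ is $Q$ or a singleton.
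\item[(c)] If $N\lll P$ meets $M$, then $M\cap N\lll N$, and hence $M\cap N\lll P$.
\item[(d)] If $S_1,S_2\ab P$ and $M,S_1,S_2$ intersect pairwise, then $M\cap S_1\cap S_2\ne\varnothing$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The preimage of a reduction is a reduction.

(b) Follow the chain while the image is $Q$. An absorbing step keeps the image equal to $Q$. For a step to a fiber of $\phi$, apply Lemma~\ref{lem:center}(b) to the pairs $(\phi(r),\psi(r))$. The image of the fiber is $Q$ or a singleton.

(c) By (b), if $M'\lll P'$ meets a reduction $N'$ of $P'$, then $M'\cap N'$ is a reduction of $M'$, possibly equal to $M'$. Let $(M_i)$ and $(N_j)$ be the two chains, with $M_0=N_0=P$. We show by induction on $i+j$ that $M_i\cap N_j\lll M_i$ and $M_i\cap N_j\lll N_j$. This is clear if $i=0$ or $j=0$. Otherwise $M_{i-1}\cap N_j\lll M_{i-1}$. By the first observation, $M_i\cap N_j$ is a reduction of $M_{i-1}\cap N_j$, and $M_{i-1}\cap N_j\lll N_j$. The other assertion is symmetric.

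(d) Induct on the length of the chain, the case $M=P$ being trivial. Let $P'$ be its first reduction. If $P'\ab P$, then $S_1\cap S_2$ meets $P'$ by~\eqref{eq:pairwise}. If $P'$ is a fiber of $\phi:P\to Q$, then $\phi(S_1\cap S_2)$ absorbs $Q$ and so equals $Q$. Again $S_1\cap S_2$ meets $P'$. Continue inside $P'$ with $S_1\cap P'$ and $S_2\cap P'$.
\end{proof}

\subsection{An intersection criterion}

For nonempty $R\subseteq L^n$ and a coordinate $v$, let $\pi_vR$ be the projection to $v$. The \emph{forks} of $R$ at $v$ are
\begin{equation}
\Fk_v(R)=\{(r_v,r'_v):\ r,r'\in R,\ r_u=r'_u\text{ for all }u<v\}.
\end{equation}
The \emph{fork equivalence} $\theta_v(R)$ is the transitive closure of $\Fk_v(R)$. It is an equivalence relation on $\pi_vR$, and in particular it determines $\pi_vR$.

For a family $R_0,\ldots,R_m\subseteq L^n$, a \emph{pattern} is an alternating sequence $p=(v_0,i_1,v_1,\ldots,i_s,v_s)$ of coordinates and indices, with $s\ge1$. It is \emph{closed at $v$} if $v_0=v_s=v$. A \emph{realization} is a sequence of tuples $r^j\in R_{i_j}$ such that $r^j$ and $r^{j+1}$ agree at $v_j$ for $1\le j<s$. It starts at the value $r^1_{v_0}$ and ends at the value $r^s_{v_s}$. Let $S+p$ be the set of ends of realizations that start in $S$. Concatenation is written $pq$.

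\begin{definition}[$pq$-consistency]
The family is $pq$-consistent if the following two conditions hold. First, $A_v=\pi_vR_i$ is independent of $i$ for every $v$. Second, for every $v$, every $a\in A_v$, and all patterns $p,q$ closed at $v$, some $j\ge0$ satisfies $a\in\{a\}+(pq)^jp$.
\end{definition}

Consistency alone misses contradictions among equations: $y_1+y_2+y_3=0$ and $y_1+y_2+y_3=1$ modulo two are $pq$-consistent. Forks alone miss contradictions among clauses: each of the four two-literal clauses on $y_1,y_2$ has the fork equivalences of $\{0,1\}^2$. The two tests together miss nothing.

\begin{theorem}[Intersection criterion]\label{thm:criterion}
Let $R_0,\ldots,R_m\subseteq L^n$ be nonempty and closed under an idempotent cyclic operation, with $R_i\subseteq R_0$ for all $i$. If the family is $pq$-consistent and $\theta_v(R_i)=\theta_v(R_0)$ for all $i$ and $v$, then $\bigcap_iR_i\ne\varnothing$.
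\end{theorem}

Fix such a family for the rest of the section. We shrink all its members together. For $0\le k\le n$, a \emph{$k$-stage} is a family $(M_0,\ldots,M_m)$ with the following properties:
\begin{itemize}
\item $M_i\lll R_i$ and $M_i\subseteq M_0$ for every $i$;
\item for every $v\le k$, both $\theta_v(M_i)$ and $D_v=\pi_vM_i$ are independent of $i$, and $D_v\lll A_v$.
\end{itemize}
The original family is an $n$-stage. We do not require a stage to be $pq$-consistent. Lemma~\ref{lem:chains} will transfer what we need from the original family.

\begin{lemma}[Absorbing step]\label{lem:absorb}
Let $(M_i)$ be a $k$-stage in which some $D_v$ with $v\le k$ is not absorption-free. Then there is a $k$-stage $(M'_i)$ with $M'_i\ab M_i$ for all $i$ and $\pi_vM'_0\subsetneq D_v$.
\end{lemma}

\begin{proof}
In this proof, patterns use only coordinates up to $k$, and $+$ refers to the family $(M_i)$.

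\emph{Choosing a subalgebra.} If $S\ab D_v$ and $p$ is closed at $v$, then $S+p\ab D_v$, by taking preimages and images along $p$. Form a digraph on the proper absorbing subalgebras of $D_v$, with an arc from $S$ to each $S+p$ that is proper. Choose $S$ in a strong component with no outgoing arcs. We claim that
\begin{equation}
(S+p)\cap S\ne\varnothing\quad\text{for every $p$ closed at $v$.}
\label{eq:return}
\end{equation}

This is clear if $S+p=D_v$. Otherwise some closed $q$ satisfies $S+pq=S$. Take $a\in S$. By $pq$-consistency, some pattern $w=(pq)^jp$ has a realization from $a$ to $a$ in the \emph{original} family. Note that $S+w=S+p$.

Let $P$ be the algebra of realizations of $w$ in the original family. Since the unary projections of that family agree, $P$ projects onto each of its factors $R_i$. In particular, the start and end maps take $P$ onto $A_v$. Let $M\subseteq P$ consist of the realizations in $(M_i)$. For the same reason, the start and end maps take $M$ onto $D_v$. Let $N\supseteq M$ consist of the members of $P$ that start and end in $D_v$.

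Lemma~\ref{lem:chains}(a) and (c) give $M\lll P$ and $N\lll P$, and then $M=M\cap N\lll N$. Let $S_1$ and $S_2$ consist of the members of $N$ that start in $S$ and that end in $S$, respectively. Both absorb $N$, both meet $M$, and both contain the realization from $a$ to $a$. By Lemma~\ref{lem:chains}(d), some member of $M$ starts and ends in $S$. This proves~\eqref{eq:return}.

\emph{Propagating it.} Consider a finite tree whose nodes are labeled alternately by coordinates $u\le k$ and indices $i$. A realization assigns a value in $D_u$ to each node labeled $u$, and a tuple in $M_i$ to each node labeled $i$. Along every edge, the value must equal coordinate $u$ of the tuple. Since $\pi_uM_i=D_u$, a realization of a subtree extends to the whole tree. Call a realization \emph{good} if all nodes labeled $v$ receive values in $S$.

For one node labeled $v$, the realizations with a value in $S$ at that node absorb the algebra of all realizations. Any two such subalgebras intersect, by~\eqref{eq:return} applied to the path between their nodes. By~\eqref{eq:pairwise}, good realizations exist, and they form an absorbing subalgebra. If the tree is rooted at a node labeled $u$, their root values therefore form an absorbing subalgebra of $D_u$. Gluing two trees at their roots intersects these subalgebras. Hence, over all trees, there is a least one $D'_u\ab D_u$. The one-node tree shows that $D'_v\subseteq S$.

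Put $M'_i=\{r\in M_i:r_u\in D'_u\text{ for all }u\le k\}$. Take trees that yield $D'_1,\ldots,D'_k$, and join their roots to a new node labeled $i$. In a good realization, the new node receives a tuple of $M'_i$. By minimality of $D'_u$, its neighbor labeled $u$ still takes every value in $D'_u$. Thus $\pi_uM'_i=D'_u$.

It follows that $M'_i\ab M_i$ and $M'_i\subseteq M'_0$. Applying $t$ to pairs of witnessing tuples gives $\Fk_u(M'_i)\ab\Fk_u(M_i)$. By Lemma~\ref{lem:connect}, $\theta_u(M'_i)$ is the restriction of $\theta_u(M_i)$ to $D'_u$ for every $u\le k$. It is therefore independent of $i$.
\end{proof}

When absorption is unavailable, we pass to a fiber at the first undetermined coordinate. This might restrict a later coordinate in some $M_i$ without restricting it in $M_0$. Equal fork equivalences exclude that possibility, by a joint induction with a second statement.

\begin{lemma}[Fiber step]\label{lem:fiber}
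Let $(M_i)$ be a $k$-stage.
\begin{itemize}
\item[(a)] Suppose that $D_1,\ldots,D_k$ are absorption-free and not all singletons. Let $u$ be least with $|D_u|>1$. Let $\phi$ be a homomorphism from $D_u$ onto a basic algebra $Q$, and let $\alpha\in Q$. Then the sets $M'_i=\{r\in M_i:\phi(r_u)=\alpha\}$ form a $k$-stage.
\item[(b)] Let $\psi$ be a homomorphism from $M_0$ onto a basic algebra $W$ that depends only on the first $k$ coordinates. Then $\psi(M_i)=W$ for every $i$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove both parts for all stages by induction on $k$. Both are vacuous for $k=0$.

(a) Each $M'_i$ is a reduction of $M_i$, and $M'_i\subseteq M'_0$. Suppose first that $k=u$. The earlier coordinates are constant. Moreover, $\pi_uM'_i=\phi^{-1}(\alpha)$ is a reduction of $D_u$, and $\theta_u(M'_i)$ is the full relation on it. So $(M'_i)$ is a $k$-stage.

Now let $k>u$. By induction, $(M'_i)$ is a $(k-1)$-stage, so only coordinate $k$ needs checking. Put
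\[
G_i=\{(r_k,\phi(r_u)):r\in M_i\}\le D_k\times Q.
\]
These relations are subdirect, and $G_i\subseteq G_0$. By Lemma~\ref{lem:center}(b), each is full or is the graph of a surjective homomorphism $\chi:D_k\to Q$. Two tuples witnessing a fork at $k$ agree at $u$. Hence
\begin{equation}
G_i\text{ is the graph of }\chi\quad\Longrightarrow\quad\theta_k(M_i)\subseteq\ker\chi.
\label{eq:kernel}
\end{equation}

Suppose that $G_0$ is the graph of $\chi$. Then every $G_i$ equals $G_0$, so $M'_i=\{r\in M_i:\chi(r_k)=\alpha\}$. Thus $\pi_kM'_i=\chi^{-1}(\alpha)$, a reduction of $D_k$. By~\eqref{eq:kernel}, $\theta_k(M'_i)$ is the restriction of $\theta_k(M_i)$ to this set, as required.

Suppose instead that $G_0$ is full. We show that every $G_i$ is full. If $G_i$ were the graph of $\chi$, then~\eqref{eq:kernel} would give $\theta_k(M_0)=\theta_k(M_i)\subseteq\ker\chi$. The homomorphism $\psi(r)=\chi(r_k)$ on $M_0$ would then depend only on the first $k-1$ coordinates. Since $G_0$ is full, $\psi(M'_0)=Q$. But $\psi(M'_i)=\{\alpha\}$, which contradicts (b) for the $(k-1)$-stage $(M'_i)$.

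So every $G_i$ is full, and $\pi_kM'_i=D_k$. Consider the subdirect relation
\[
\bigl\{((r_k,r'_k),\phi(r_u)):\ r,r'\in M_i\text{ agree before }k\bigr\}\le\Fk_k(M_i)\times Q.
\]
Its center contains $(a,a)$ for every $a\in D_k$, because $G_i$ is full. The center lies in $\Fk_k(M'_i)$, and it absorbs $\Fk_k(M_i)$ by Lemma~\ref{lem:center}(a). Lemma~\ref{lem:connect} gives $\theta_k(M'_i)=\theta_k(M_i)$. This completes (a) for $k$.

(b) For this $k$, induct on $\sum_{v\le k}|D_v|$. Since $\psi$ is not constant, some $D_v$ with $v\le k$ has at least two elements. If one of $D_1,\ldots,D_k$ is not absorption-free, Lemma~\ref{lem:absorb} gives a smaller $k$-stage with $M'_0\ab M_0$. Then $\psi(M'_0)=W$, and induction gives $\psi(M_i)\supseteq\psi(M'_i)=W$.

Otherwise choose $u,\phi,\alpha$ as in (a), taking for $\phi$ the quotient by a maximal proper congruence. Apply Lemma~\ref{lem:center}(b) to $\{(\phi(r_u),\psi(r)):r\in M_0\}\le Q\times W$. If this relation is full, then $\psi(M'_0)=W$, and induction applies to the smaller $k$-stage from (a). If it is the graph of a surjection $Q\to W$, then $\psi(M_i)=W$ because $\phi(\pi_uM_i)=Q$.
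\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Choose an $n$-stage that minimizes $\sum_v|D_v|$. By Lemmas~\ref{lem:absorb} and~\ref{lem:fiber}(a), every $D_v$ is a singleton. All the sets $M_i$ then consist of the same tuple, which lies in every $R_i$.
\end{proof}

\section{Obstruction Size and the Rank Dichotomy}

\subsection{From convexity to consistency}

Represent $r\in L^n$ by its one-hot vector in $\mathbb R^{n\times L}$, whose entry $(v,a)$ is $1$ if $r_v=a$ and $0$ otherwise. For nonempty $R\subseteq L^n$, let $K(R)$ be the convex hull of these vectors, and let $\dim R$ be its dimension. Thus $\dim L^n=(d-1)n$.

\begin{lemma}[Common interior points]\label{lem:interior}
Let $m\ge1$, and let $R_1,\ldots,R_m$ be nonempty subsets of $R_0\subseteq L^n$ with $\dim R_i=\dim R_0$. If the relative interiors of $K(R_1),\ldots,K(R_m)$ have a common point, then $R_0,\ldots,R_m$ is $pq$-consistent.
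\end{lemma}

\begin{proof}
All the polytopes have the same affine hull, so the common point $\mu$ is also relatively interior to $K(R_0)$. Each $R_i$ therefore carries a probability distribution of full support whose marginal at each $v$ is $\mu_v$. In particular, $\pi_vR_i$ is the support $A_v$ of $\mu_v$.

Let $S\subseteq A_u$ and $S'=S+(u,i,v)$. On $R_i$, the event $r_u\in S$ implies the event $r_v\in S'$. Hence $\mu_u(S)\le\mu_v(S')$. Call the step \emph{tight} if equality holds. By full support, the two events then coincide on $R_i$. Their coincidence is a linear equation in the one-hot coordinates, so it holds on all of $R_0$.

Let $p,q$ be closed at $v$, and let $a\in A_v$. The masses of the sets $\{a\}+(pq)^j$ are nondecreasing and take finitely many values. Choose $j\ge1$ such that $S=\{a\}+(pq)^j$ and $S+pq$ have equal mass. Every step of $pq$, starting from $S$, is then tight. Consequently the events $r_v\in S$, $r_v\in S+p$, and $r_v\in S+pq$ coincide on $R_0$. This gives $S=S+p=S+pq$.

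Tightness also shows that a realization of $pq$ ends in $S$ only if it starts in $S$. Some realization of $(pq)^j$ leads from $a$ into $S$, so $a\in S$. Hence $a\in S+p=\{a\}+(pq)^jp$.
\end{proof}

\begin{lemma}[Dimension loss]\label{lem:convex}
Let $K_0,\ldots,K_s$ be full-dimensional polytopes in $\mathbb R^N$. Suppose that their interiors have no common point, and that the family is minimal with this property. Then $1\le s\le N$, and $K=\bigcap_jK_j$ is empty or has dimension at most $N-s$.
\end{lemma}

\begin{proof}
Each interior is nonempty, so $s\ge1$. Helly's theorem gives $s\le N$. If $K\ne\varnothing$, move a relatively interior point of $K$ to the origin, and let $V$ be the linear span of $K$. Let $U_j$ be the convex cone of positive multiples of interior points of $K_j$.

Since $0\in K_j$, each $x\in U_j$ satisfies $\varepsilon x\in\operatorname{int}K_j$ for all small $\varepsilon>0$. The cones therefore also form a minimal family without a common point. For $x'\in V$ and small $\varepsilon$, we have $\varepsilon x'\in K_j$, so $\varepsilon(x+x')/2\in\operatorname{int}K_j$. Thus $U_j+V=U_j$. Helly's theorem in $\mathbb R^N/V$ now gives $s\le N-\dim V$.
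\end{proof}

\subsection{The linear bound}

\begin{theorem}[Helly theorem for cyclic operations]\label{thm:helly}
Let $f$ be a cyclic operation, not necessarily idempotent, on a set $L$ of size $d$. Let $B,R_1,\ldots,R_m\subseteq L^n$ be closed under $f$. If $B\cap\bigcap_{i=1}^mR_i=\varnothing$, then some $I\subseteq\{1,\ldots,m\}$ satisfies
\begin{equation}
B\cap\bigcap_{i\in I}R_i=\varnothing,\qquad |I|\le3(d-1)n+1.
\end{equation}
\end{theorem}

\begin{proof}
We first make $f$ idempotent. Let $g(a)=f(a,\ldots,a)$, and choose $j\ge1$ such that the iterate $e=g^j$ satisfies $e\circ e=e$. The operation $e\circ g^{j-1}\circ f$ is cyclic, takes values in $e(L)$, and is idempotent on $e(L)$. Every $f$-closed set is closed under this operation and under $e$. Such sets thus have a common point exactly when they have one in $e(L)^n$. We may therefore replace $L$ by $e(L)$ and assume that $f$ is idempotent. If only one element remains, the theorem is trivial.

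For an equivalence relation $\theta$ on a finite set, let $\|\theta\|$ be the number of elements minus the number of classes. This is the size of a spanning forest of $\theta$. For nonempty $R\subseteq L^n$, define
\begin{equation}
\Phi(R)=2\dim R+\sum_{v=1}^n\|\theta_v(R)\|.
\end{equation}
Every summand is monotone under inclusion, so $\Phi(R)\le\Phi(L^n)=3(|L|-1)n$.

Suppose that $R\subseteq B$ and $\Phi(R)=\Phi(B)$. Then $K(R)$ and $K(B)$ have the same affine hull. Omitting a value at a coordinate is a linear condition, so $R$ and $B$ have the same unary projections. Since $\theta_v(R)\subseteq\theta_v(B)$ and $\|\theta_v(R)\|=\|\theta_v(B)\|$, they also have the same fork equivalences.

If $B$ is empty, take $I=\varnothing$. For nonempty $B$, we show by induction on $\Phi(B)$ that $\Phi(B)+1$ indices suffice. Replace each $R_i$ by $R_i\cap B$. If some $R_i$ is empty, one index suffices. If some $R_i$ has $\Phi(R_i)<\Phi(B)$, select $i$ and apply induction with $R_i$ in place of $B$.

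Otherwise every $R_i$ has the dimension and the fork equivalences of $B$. The relative interiors of the polytopes $K(R_i)$ then have no common point. If they had one, Lemma~\ref{lem:interior} and Theorem~\ref{thm:criterion}, with $R_0=B$, would give a common tuple.

Select a minimal subfamily whose relative interiors have no common point. Let it have $s+1$ members, and let $B'$ be the intersection of the corresponding relations. Apply Lemma~\ref{lem:convex} in the affine hull of $K(B)$. It gives $s+1\le2s\le2\dim B\le\Phi(B)$, so we are done if $B'$ is empty. Otherwise $K(B')$ lies in all the selected polytopes. Hence $\dim B'\le\dim B-s$, and $\Phi(B')\le\Phi(B)-2s$. By induction, the total number of indices is at most $(s+1)+\Phi(B')+1\le\Phi(B)+1$.
\end{proof}

Taking $B=L^n$ gives the statement in the introduction. Allowing other sets $B$ makes the bound local.

\begin{corollary}[Sparse unsatisfiable cores]
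Let $\Gamma$ have a cyclic polymorphism. In a minimally unsatisfiable set of $\Gamma$-constraints, any $k\ge1$ variables contain the scopes of at most $3(d-1)k+1$ constraints.
\end{corollary}

\begin{proof}
View the constraints inside these variables as subsets $R_i$ of $L^k$. Let $B\subseteq L^k$ be the projection of the solution set of all other constraints. Then $B\cap\bigcap_iR_i=\varnothing$, and by minimality no $R_i$ can be dropped. Apply Theorem~\ref{thm:helly}.
\end{proof}

The hypothesis matters even for binary constraints. Minimal non-$3$-colorable graphs can have quadratically many edges \citep{toft}.

\subsection{Tightness and the dividing line}

\begin{proposition}[Obstructions of size $dn$]
For all $d\ge2$ and $n\ge1$, there is a minimal family of $dn$ subsets of $\{0,\ldots,d-1\}^n$ with empty intersection, each closed under the ternary median. The median is cyclic, so Theorem~\ref{thm:helly} is optimal within a factor of three.
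\end{proposition}

\begin{proof}
Let $\lambda_v$ be the truth value of $y_v\ge1$, and let $\eta_v$ be that of $y_v=d-1$. The median acts on these bits as majority, so it preserves every two-literal clause in them. It also preserves every unary relation.

Take the $(d-2)n$ constraints $y_v\ne a$ with $0<a<d-1$. Add the $2n$ implications that make up $\eta_v\leftrightarrow\lambda_{v+1}$ for $v<n$ and $\eta_n\leftrightarrow\neg\lambda_1$. The unary constraints force $\lambda_v=\eta_v$, so the system is unsatisfiable.

For $0<a<d-1$, the tuple $(d-1,\ldots,d-1,a,0,\ldots,0)$ with $a$ in position $v$ violates only $y_v\ne a$. The tuple with $v$ entries $d-1$ followed by zeros violates only the implication from $\eta_v$. The tuple with $v$ zeros followed by entries $d-1$ violates only its converse. Hence the family is minimal.
\end{proof}

For the other side we use one more published fact \citep{bj,bk12}; see \citet[Corollary~3]{zhuk24}. Suppose that $\Gamma$ has constants and no cyclic polymorphism. Then there are a set $U\subseteq L$ closed under all polymorphisms and a surjection $\kappa:U\to\{0,1\}$ under which every polymorphism induces a projection. Applying $\kappa$ coordinatewise, we obtain
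\begin{equation}
\kappa^{-1}(S)\text{ is pp-definable from $\Gamma$ for every nonempty }S\subseteq\{0,1\}^k.
\label{eq:lift}
\end{equation}

\begin{theorem}[Rank dichotomy]\label{thm:rank}
Let $\Gamma$ be a language with constants on $d\ge2$ values, and let $n\ge1$. If $\Gamma$ has a cyclic polymorphism, then
\[
n+1\le\rk_\Gamma(n)\le3(d-1)n+1.
\]
Otherwise $2^n\le\rk_\Gamma(n)\le d^n$.
\end{theorem}

\begin{proof}
The linear upper bound is Theorem~\ref{thm:helly}, and it does not need constants. For distinct $a,b\in L$, use one context for each of the constraints $y_1=a$, $y_1=y_2$, \ldots, $y_{n-1}=y_n$, $y_n=b$. These $n+1$ contexts form a minimal obstruction.

Without a cyclic polymorphism, use one context for each set $\kappa^{-1}(\{0,1\}^n\setminus\{s\})$ with $s\in\{0,1\}^n$. These sets are pp-definable by~\eqref{eq:lift}, and they form a minimal obstruction of size $2^n$. Finally, each context of a minimal obstruction rejects a tuple that all the others accept. These tuples are distinct, so there are at most $d^n$ contexts.
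\end{proof}

\section{Computational Complexity and Scope}\label{sec:complexity}

\subsection{Verifying and choosing observations}

We consider three problems of \citet{yang}, with $C$ given by a circuit. \textbf{Cell Existence} asks whether the cell of a given context under a given scheme has a common explanation. \textbf{Sufficiency} asks whether a given scheme is sufficient. \textbf{Observation Selection} asks whether some sufficient scheme has at most $k$ variables. Here the input also includes a $\Gamma$-description, which is promised to describe the Horn instance. Reductions are polynomial-time many-one.

A polynomial algorithm for $\Gamma$-constraints does not settle these problems. A cell can contain exponentially many contexts, each with its own auxiliary values. Theorem~\ref{thm:helly} supplies the missing short certificate of failure.

\begin{theorem}[Complexity dichotomy]\label{thm:complexity}
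Fix a finite language $\Gamma$ with constants on $d\ge2$ values. Consider instances with circuit-defined contexts and a supplied $\Gamma$-description.
\begin{itemize}
\item[(a)] If $\Gamma$ has a cyclic polymorphism, Cell Existence and Sufficiency are coNP-complete, and Observation Selection is $\Sigma_2^P$-complete.
\item[(b)] Otherwise the three problems are $\Sigma_2^P$-, $\Pi_3^P$-, and $\Sigma_4^P$-complete, respectively.
\end{itemize}
\end{theorem}

\begin{proof}
(a) To refute Sufficiency, guess at most $3(d-1)n+1$ contexts in one cell. For Cell Existence, use the given cell. Conjoin their active constraints, sharing the slots and using a separate copy of the auxiliary variables for each context. Unsatisfiability of this system is decidable in polynomial time \citep{bulatov,zhuk20}. By Theorem~\ref{thm:helly}, some guess succeeds exactly on negative instances. Both problems are thus in coNP. Guessing the scheme first puts Observation Selection in $\Sigma_2^P$.

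The lower bounds use one slot $y$, distinct values $a,b\in L$, and all contexts. Circuit realization supplies the Horn theory in polynomial time. Given a formula $\varphi(X)$, require $y=a$ in every context, and require $y=b$ when $\varphi$ is false. The single cell of the empty scheme has a common explanation exactly when $\varphi$ is a tautology.

For selection, we adapt Yang's paired source variables. Given $\exists x_1\cdots x_k\,\forall Z\,\varphi(x,Z)$ with $k\ge1$, use the sources $x_i$, $x'_i$, and $Z$, and the budget $k$. Require $y=a$ when all paired variables are false. Require $y=b$ in two situations:
\begin{itemize}
\item the true paired variables are exactly $x_i$ and $x'_i$ for one $i$;
\item $x'_i=\neg x_i$ for all $i$, and $\varphi(x,Z)$ is false.
\end{itemize}
Each $R_c$ is $\{a\}$, $\{b\}$, or $L$. For every context requiring $b$, some context requiring $a$ has the same values on $Z$. Hence a scheme $O$ is sufficient exactly when it contains a true paired variable of every context requiring $b$.

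The first situation and the budget force $O$ to consist of exactly one variable from each pair. Such schemes correspond to assignments $x^*$, where $x^*_i=1$ exactly when $x_i\notin O$. Among the contexts with $x'_i=\neg x_i$ for all $i$, those with no true variable in $O$ are precisely those with $x=x^*$. So $O$ is sufficient exactly when $\forall Z\,\varphi(x^*,Z)$ holds.

(b) The three completeness results hold for unrestricted Horn instances \citep[Theorems~3 and~4]{yang}. This gives the upper bounds. For hardness, we convert an arbitrary instance $\mathcal P$ into a $\Gamma$-described instance with the same sources, contexts, and obstructions.

We may assume $H\ne\varnothing$, by adding an unused hypothesis. Identify hypothesis sets with bit vectors, and build a polynomial-size NAND circuit that tests $S\in\mathcal E_c$. Introduce a slot for each hypothesis, and an auxiliary variable for each source and gate. Choose $u_0,u_1\in U$ with $\kappa(u_j)=j$. Guarded constants set the variable of a source to $u_j$ when that source has value $j$.

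Restrict every slot to $U$. Impose the $\kappa$-preimage of the NAND relation at every gate, and restrict the output to $\kappa^{-1}(1)$. By~\eqref{eq:lift}, these three relations have fixed pp-definitions. The resulting description has polynomial size and satisfies $R_c=\kappa^{-1}(\mathcal E_c)$. Membership in $R_c$ has a polynomial-size circuit, so circuit realization gives a Horn instance that it describes. Since $\kappa$ is onto, the obstructions are those of $\mathcal P$.
\end{proof}

In case (a) the promise can be removed by taking the description and the context circuit as the whole instance. The test $y\in R_c$ is then polynomial, so a matching Horn theory can be computed in polynomial time. Table~\ref{tab:dichotomy} collects the results.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & Cyclic polymorphism & No cyclic polymorphism\\
\midrule
Obstruction rank with $n$ slots & $\Theta(n)$ & $2^{\Theta(n)}$\\
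Cell Existence & coNP-complete & $\Sigma_2^P$-complete\\
Sufficiency & coNP-complete & $\Pi_3^P$-complete\\
Observation Selection & $\Sigma_2^P$-complete & $\Sigma_4^P$-complete\\
\bottomrule
\end{tabular}
\caption{The dichotomy for a fixed finite language with constants, with circuit-defined contexts and a supplied description.}
\label{tab:dichotomy}
\end{table}

\subsection{Interpretation and limits}

The rank bound concerns arbitrary sets of contexts, so it does not depend on how reports arise. Suppose that a circuit decides whether a context can produce a report. This covers bounded sensor noise and fixed sequential sensing strategies given by circuits. In case (a), the existence of a valid policy remains in coNP: a refutation consists of one report and at most $3(d-1)n+1$ compatible contexts.

The restriction is on the explanation families. Horn rules alone do not impose it, since they can realize any circuit-defined family. Closure is also a property of a particular slot encoding, and we do not address how to find a suitable encoding. The exponential lower bound and the complexity dichotomy assume constants, while Theorem~\ref{thm:helly} does not. Over all cyclic operations on $d$ values, the largest rank lies between $dn$ and $3(d-1)n+1$. We have not determined its exact value.

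\section{Conclusion}

Relations closed under a common cyclic operation on a finite domain satisfy a Helly theorem that is linear in their arity and in the domain size. For languages with constants, the only alternative is exponential growth. The same condition therefore governs the tractability of constraint satisfaction, the size of explanatory obstructions, and the complexity of choosing observations for constraint-described explanations. Two natural questions remain: whether $dn$ is the exact bound, and whether the intersection criterion leads to a simpler algorithm for tractable constraints.

\begin{thebibliography}{99}

\bibitem[Abbasizanjani and Kullmann(2020)]{abbasizanjani}
H.~Abbasizanjani and O.~Kullmann. Classification of minimally unsatisfiable 2-CNFs. arXiv:2003.03639, 2020.

\bibitem[Baker and Pixley(1975)]{bp}
K.~A. Baker and A.~F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Mathematische Zeitschrift}, 143, 1975.

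\bibitem[Barto and Kozik(2012)]{bk12}
L.~Barto and M.~Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Logical Methods in Computer Science}, 8(1), 2012.

\bibitem[Barto and Kozik(2014)]{bk14}
L.~Barto and M.~Kozik. Constraint satisfaction problems solvable by local consistency methods. \emph{Journal of the ACM}, 61(1), 2014.

\bibitem[Barto and Kozik(2016)]{bk16}
L.~Barto and M.~Kozik. Robustly solvable constraint satisfaction problems. \emph{SIAM Journal on Computing}, 45(4), 2016.

\bibitem[Barto et~al.(2024)]{minimal}
L.~Barto, Z.~Brady, A.~Bulatov, M.~Kozik, and D.~Zhuk. Unifying the three algebraic approaches to the CSP via minimal Taylor algebras. \emph{TheoretiCS}, 3, Article 14, 2024.

\bibitem[Barto et~al.(2026)]{bhz}
L.~Barto, M.~Hadek, and D.~Zhuk. Toward a uniform algorithm and uniform reduction for constraint problems. arXiv:2604.06335, 2026.

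\bibitem[Bessiere et~al.(2020)]{bessiere}
C.~Bessiere, C.~Carbonnel, and G.~Katsirelos. Chain length and CSPs learnable with few queries. In \emph{Proc.\ AAAI}, 2020.

\bibitem[Brady(2022)]{brady}
Z.~Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383, 2022.

\bibitem[Brakensiek and Guruswami(2025)]{bg}
J.~Brakensiek and V.~Guruswami. Redundancy is all you need. In \emph{Proc.\ STOC}, 2025.

\bibitem[Bulatov(2017)]{bulatov}
A.~Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{Proc.\ FOCS}, 2017.

\bibitem[Bulatov and Dalmau(2006)]{bd}
A.~Bulatov and V.~Dalmau. A simple algorithm for Mal'tsev constraints. \emph{SIAM Journal on Computing}, 36(1), 2006.

\bibitem[Bulatov and Jeavons(2001)]{bj}
A.~Bulatov and P.~Jeavons. Algebraic structures in combinatorial problems. Technical Report MATH-AL-4-2001, Technische Universit\"at Dresden, 2001.

\bibitem[Bulatov et~al.(2005)]{bjk}
A.~Bulatov, P.~Jeavons, and A.~Krokhin. Classifying the complexity of constraints using finite algebras. \emph{SIAM Journal on Computing}, 34(3), 2005.

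\bibitem[Creignou and Zanuttini(2006)]{creignou}
N.~Creignou and B.~Zanuttini. A complete classification of the complexity of propositional abduction. \emph{SIAM Journal on Computing}, 36(1), 2006.

\bibitem[Davydov et~al.(1998)]{davydov}
G.~Davydov, I.~Davydova, and H.~Kleine~B\"uning. An efficient algorithm for the minimal unsatisfiability problem for a subclass of CNF. \emph{Annals of Mathematics and Artificial Intelligence}, 23, 1998.

\bibitem[Geiger(1968)]{geiger}
D.~Geiger. Closed systems of functions and predicates. \emph{Pacific Journal of Mathematics}, 27, 1968.

\bibitem[Idziak et~al.(2010)]{idziak}
P.~Idziak, P.~Markovi\'c, R.~McKenzie, M.~Valeriote, and R.~Willard. Tractability and learnability arising from algebras with few subpowers. \emph{SIAM Journal on Computing}, 39(7), 2010.

\bibitem[Katchalski(1971)]{katchalski}
M.~Katchalski. The dimension of intersections of convex sets. \emph{Israel Journal of Mathematics}, 10, 1971.

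\bibitem[Kozik(2021)]{kozik}
M.~Kozik. Solving CSPs using weak local consistency. \emph{SIAM Journal on Computing}, 50(4), 2021.

\bibitem[Nordh and Zanuttini(2008)]{nordh}
G.~Nordh and B.~Zanuttini. What makes propositional abduction tractable. \emph{Artificial Intelligence}, 172(10), 2008.

\bibitem[Toft(1970)]{toft}
B.~Toft. On the maximal number of edges of critical $k$-chromatic graphs. \emph{Studia Scientiarum Mathematicarum Hungarica}, 5, 1970.

\bibitem[Yang(2026)]{yang}
Y.~Yang. Choosing what to observe: Higher-order obstructions in Horn abduction. arXiv:2610.32805, 2026.

\bibitem[Zhuk(2020)]{zhuk20}
D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{Journal of the ACM}, 67(5), 2020.

\bibitem[Zhuk(2024)]{zhuk24}
D.~Zhuk. A simplified proof of the CSP dichotomy conjecture and XY-symmetric operations. arXiv:2404.01080, 2024.

\end{thebibliography}
\end{document}
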